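# A short convergence proof for penalty and barrier methods in convex semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the convergence theorem of Auslender and Ramírez for penalty and barrier methods in convex semidefinite programming. The assumptions are theirs: the data are convex and continuously differentiable, the optimal set is nonempty and compact, and Slater's condition holds. A single inequality shows that the primal and dual paths are bounded and that their limit points are optimal. It needs no recession calculus, no perturbation theory of eigenspaces and no duality theorem. Of the two original stopping tests, only the one on the gradient is used. The same inequality gives the convergence of the two-parameter method, whose iterates are eventually feasible when the penalty function has positive slope at the origin.

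**Keywords** Semidefinite programming · Penalty and barrier methods · Lagrangian duality · Convex analysis

## 1 Introduction

We write $S^m$ for the real symmetric $m\times m$ matrices, with $A\cdot B=\operatorname{tr}(AB)$. The relation $A\preceq B$ (resp. $A\prec B$) means that $B-A$ is positive semidefinite (resp. definite). Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and $C^1$, and $G:\mathbb R^n\to S^m$ is $C^1$ and satisfies

$$G(sx+(1-s)u)\preceq sG(x)+(1-s)G(u),\qquad \forall x,u\in\mathbb R^n,\ \forall s\in[0,1].$$

The problem under study is

$$(\mathrm P)\qquad v=\inf\{f(x)\mid x\in C\},\qquad C=\{x:\ G(x)\preceq0\}.$$

Smooth convex scalar constraints can be included as diagonal blocks of $G$. The standing assumptions are:

- $(A_1)$ The optimal set $S$ of (P) is nonempty and compact.
- $(A_2)$ There is a point $x^0$ with $G(x^0)\prec0$ (Slater's condition).

The Lagrangian $L(x,Y)=f(x)+Y\cdot G(x)$ is convex in $x$ when $Y\succeq0$, and the dual problem is

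$$(\mathrm D)\qquad \sup\{q(Y)\mid Y\succeq0\},\qquad q(Y)=\inf_{u\in\mathbb R^n}L(u,Y).$$

Since $L(u,Y)\le f(u)$ for $u\in C$ and $Y\succeq0$, we have $q(Y)\le v$ for every $Y\succeq 0$.

The methods considered here replace (P) by the unconstrained minimization of $f(x)+\alpha\operatorname{tr}\theta(G(x)/r)$, where $\theta$ is a scalar penalty or barrier function and $r\to0^+$. This framework is due to Auslender et al. (1997) for scalar constraints and to Auslender (1999) for affine $G$. Auslender and Ramírez (2006) treated convex $G$ and inexact minimization. Their main result (Theorems 3.2 and 4.1 there) states that, under $(A_1)$ and $(A_2)$, the iterates and their explicit multipliers are bounded, with all limit points optimal for (P) and (D), respectively. They also extended the two-parameter method of Xavier (1992) and Gonzaga and Castillo (2003). Related central paths for linear matrix inequalities were later studied by López and Ramírez (2010).

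The proof of Auslender and Ramírez first bounds the primal path, using the asymptotic functions of the maps $x\mapsto\lambda_i(G(x))$, and then identifies its limit points. The dual path requires a further argument by contradiction, based on the continuity of eigenspaces and on Robinson's condition. The two-parameter method is analyzed separately.

More general tools also apply to such methods. One is epi-convergence together with Attouch's theorem (Rockafellar and Wets 1998, Theorems 7.33 and 12.35; Burke and Hoheisel 2013; Royset 2023). Another is the theory of approximate KKT sequences (Andreani et al. 2020). These tools identify limit points, while the boundedness of each of the two paths requires its own additional argument.

Our aim is to replace all these steps by the single inequality (4.2). It compares the computed multiplier with every matrix $Z$ such that $M^{-1}I\preceq Z\preceq MI$, and it follows by inspecting the signs of $m$ products. Evaluated at the Slater point, it bounds both paths at once. In the limit, it gives feasibility, primal optimality, dual optimality and the absence of a duality gap together. The main theorem rests only on Section 2 and Proposition 4.1, which are proved in full. The convexity and monotonicity of $A\mapsto\operatorname{tr}\theta(A)$ are never used.

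The argument also removes two hypotheses. Firstly, the stopping test on the product of the norms of the gradient and the iterate is unnecessary. Secondly, dual convergence of the two-parameter method does not require $\theta'(0)>0$.

Several ingredients are borrowed. Maximizing over a compact set of test points is the idea behind restricted gap functions (Nesterov 2007; Chambolle and Pock 2011). Passing to the limit against fixed test elements by monotonicity goes back to Minty (1962). Bounding multipliers by means of a Slater point is classical (see, e.g., Nedić and Ozdaglar 2009), and the covering argument in Lemma 2.3 is that of Dini's theorem. Our contribution is their combination in (4.2).

Section 2 contains three short lemmas. Section 3 describes the one-parameter methods and shows that their subproblems are solvable. Section 4 proves the main theorem, and Section 5 deals with two parameters.

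## 2 Preliminaries

### 2.1 Penalty and barrier functions

Let $\theta:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and nondecreasing, with domain $]-\infty,\omega[$ for some $\omega\in[0,+\infty]$. Suppose that $\theta$ is $C^1$ on its domain and that $\theta(t)\to+\infty$ as $t\uparrow\omega$. The two classes used by Auslender and Ramírez (2006) are defined by the following conditions, where the limits are taken as $t\to+\infty$:

$$F_1:\quad \theta(-t)/t\to0,\quad \theta(t)/t\to+\infty;$$

$$F_2:\quad \omega=+\infty,\quad \theta(-t)\to0,\quad \theta(t)/t\to1.$$

For instance, $e^t$ and $-\log(-t)$ belong to $F_1$, while $\log(1+e^t)$ belongs to $F_2$.

We put $\theta'=+\infty$ on $[\omega,+\infty[$, so that $\theta'$ is nonnegative and nondecreasing on $\mathbb R$. Then

$$\lim_{t\to-\infty}\theta'(t)=0,\qquad \lim_{t\uparrow\omega}\theta'(t)=\kappa:=\begin{cases}+\infty&\text{if }\theta\in F_1,\\ 1&\text{if }\theta\in F_2.\end{cases}\tag{2.1}$$

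Indeed, at an infinite end of the domain the monotone function $\theta'$ has the same limit as $\theta(t)/t$. At a finite end, $\theta$ cannot tend to $+\infty$ with bounded derivative.

**Lemma 2.1** *Let $\alpha_k>0$, $r_k\to0^+$, $g_k(t)=\alpha_k\theta(t/r_k)$ and $\sigma>0$.*

(i) *If $\theta\in F_1$ and $\alpha_k=r_k$, then $g_k'(-\sigma)\to0$ and $g_k'(\sigma)\to+\infty$.*

(ii) *If $\theta\in F_2$ and $\{\alpha_k\}$ is bounded, then $g_k'(-\sigma)\to0$. If also $\alpha_k/r_k\to+\infty$, then $g_k'(\sigma)\to+\infty$.*

*Proof* Since $g_k'(t)=(\alpha_k/r_k)\theta'(t/r_k)$, everything follows from (2.1) except the first limit in (ii). For that limit, note that $\theta\ge0$ when $\theta\in F_2$. By convexity,

$$0\le \tfrac{\sigma}{2}\,g_k'(-\sigma)\le g_k(-\sigma/2)-g_k(-\sigma)\le\alpha_k\,\theta\big(-\sigma/(2r_k)\big)\to0.\qquad\square$$

### 2.2 Functions of symmetric matrices

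Let $A=\sum_i\lambda_ie_ie_i^t$, with $e_1,\dots,e_m$ orthonormal. For a scalar function $g$ we set $g(A)=\sum_ig(\lambda_i)e_ie_i^t$ and $\operatorname{tr}g(A)=\sum_ig(\lambda_i)$. The latter sum is allowed to be $+\infty$.

The next formula is well known (see Lewis 1996). We include the standard proof for completeness.

**Lemma 2.2** *Let $g$ be $C^1$ on an open interval $J$. On the open set of matrices with spectrum in $J$, the function $A\mapsto\operatorname{tr}g(A)$ is $C^1$, with gradient $g'(A)$.*

*Proof* For polynomials this follows from the cyclicity of the trace. In general, take a compact interval $J'\subset J$ containing the spectra of all matrices in a ball around $A$. By the Weierstrass theorem applied to $g'$, there are polynomials $p_j$ with $p_j\to g$ and $p_j'\to g'$ uniformly on $J'$. On the ball, the functions $B\mapsto\operatorname{tr}p_j(B)$ and their gradients $p_j'(B)$ then converge uniformly to $\operatorname{tr}g(B)$ and $g'(B)$. $\square$

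### 2.3 The Lagrangian over a compact set of multipliers

For $M\ge1$ define

$$K_M=\{Z\in S^m:\ M^{-1}I\preceq Z\preceq MI\},\qquad \ell_M(x)=\max_{Z\in K_M}L(x,Z).$$

For $Z\in K_M$ and $A=\sum_i\lambda_ie_ie_i^t$ as above, we have

$$Z\cdot A=\sum_{i=1}^m z_i\lambda_i,\qquad\text{where } z_i:=e_i^tZe_i\in[M^{-1},M].\tag{2.2}$$

Each $\ell_M$ is finite and convex, hence continuous. The sets $K_M$ increase with $M$, and their union is the set of positive definite matrices. Moreover, $\sup_{Z\succ0}Z\cdot A$ equals $0$ if $A\preceq0$ and $+\infty$ otherwise. Therefore, as $M\to+\infty$,

$$\ell_M(x)\ \uparrow\ \begin{cases}f(x)&\text{if }x\in C,\\+\infty&\text{if }x\notin C.\end{cases}\tag{2.3}$$

**Lemma 2.3** *Under $(A_1)$ there exist $M_0\ge1$, $c>0$ and $b\in\mathbb R$ such that*

$$\ell_{M_0}(x)\ge c\|x\|-b,\qquad\forall x\in\mathbb R^n.$$

*Proof* Fix $x^*\in S$ and a sphere $\Sigma$, of center $x^*$ and radius $R>0$, that does not meet $S$. By (2.3), the increasing open sets $\{\ell_M>v\}$ cover $\Sigma$, so one of them contains $\Sigma$. Thus $\ell_{M_0}\ge v+cR$ on $\Sigma$ for some $M_0$ and some $c>0$.

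Since $\ell_{M_0}(x^*)\le v$, convexity along the rays from $x^*$ gives $\ell_{M_0}(x)\ge v+c\|x-x^*\|$ whenever $\|x-x^*\|\ge R$. Inside the sphere, $\ell_{M_0}$ is bounded below by continuity. $\square$

## 3 One-parameter methods: description and solvability

Given $\alpha,r>0$, put

$$g(t)=\alpha\theta(t/r),\qquad \phi(x)=f(x)+\operatorname{tr}g(G(x)).$$

By Lemma 2.2 and the chain rule, $\phi$ is $C^1$ on its open domain, and

$$\nabla\phi(x)=\nabla_xL(x,Y),\qquad\text{where } Y=g'(G(x))\succeq0.\tag{3.1}$$

We write $g_k$ and $\phi_k$ for the functions corresponding to $(\alpha_k,r_k)$. The parameters satisfy $r_k\to0^+$ and one of the following conditions:

$$\theta\in F_1,\ \ \alpha_k=r_k;\qquad\text{or}\qquad\theta\in F_2,\ \ \{\alpha_k\}\text{ bounded},\ \ \alpha_k/r_k\to+\infty.\tag{3.2}$$

Given tolerances $\epsilon_k\to0$, iteration $k$ computes a point $x_k\in\operatorname{dom}\phi_k$ and a multiplier $Y_k$ such that

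$$\|\nabla\phi_k(x_k)\|\le\epsilon_k,\qquad Y_k=g_k'(G(x_k))=\frac{\alpha_k}{r_k}\,\theta'\!\left(\frac{G(x_k)}{r_k}\right).\tag{3.3}$$

Auslender and Ramírez take $\alpha_k=\alpha(r_k)\to0$ and require in addition that $\|\nabla\phi_k(x_k)\|\,\|x_k\|\le\gamma_k$, with $\gamma_k\to0$. Their sequences are thus particular cases of (3.2)–(3.3).

The following result recovers their Theorem 3.1. It guarantees that the iterates exist, and is not used in Section 4. One case involves their assumption

$$(A_3)\qquad f_\infty(d):=\liminf_{t\to+\infty,\ d'\to d}\frac{f(td')}{t}\ge0,\qquad\forall d\in\mathbb R^n.$$

By compactness of the unit sphere, $(A_3)$ implies $\liminf_{\|x\|\to\infty}f(x)/\|x\|\ge0$.

**Theorem 3.1** *Assume $(A_1)$ and $(A_2)$, and let $\alpha,r>0$. The set of minimizers of $\phi$ is nonempty and compact in each of the following cases:*

(i) *$\theta\in F_1$;*

(ii) *$\theta\in F_2$ and $\alpha/r>M_0$, with $M_0$ as in Lemma 2.3;*

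(iii) *$\theta\in F_2$ and $(A_3)$ holds.*

*Proof* By (2.1), $g'$ takes every value in $]0,\alpha\kappa/r[$. Choose $\tau\in\,]0,1]$ with $\tau M_0<\alpha\kappa/r$, taking $\tau=1$ in cases (i) and (ii). The tangents to $g$ with slopes $\tau/M_0$ and $\tau M_0$ provide a constant $b'$ such that

$$g(t)\ge\tau zt-b',\qquad\forall t\in\mathbb R,\ \forall z\in[M_0^{-1},M_0].$$

Summing over the eigenvalues of $G(x)$ and using (2.2), we get

$$\phi(x)\ge(1-\tau)f(x)+\tau\,\ell_{M_0}(x)-mb'.$$

By Lemma 2.3, together with $(A_3)$ in case (iii), $\phi(x)\to+\infty$ as $\|x\|\to\infty$. Finally, $\phi$ is continuous with values in $]-\infty,+\infty]$, and $\phi(x^0)$ is finite. $\square$

*Remark 3.1* Under (3.2), the theorem applies to every $k$ when $\theta\in F_1$ or $(A_3)$ holds, and to all large $k$ otherwise. The gradient of $\phi_k$ is continuous and vanishes at the minimizers. Hence, for positive tolerances, both stopping tests hold on a neighborhood of the minimizers. Any inner method having a minimizer as a limit point therefore stops after finitely many steps.

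## 4 Convergence of the primal and dual paths

The whole analysis is contained in the next proposition, in which no penalty function appears.

**Proposition 4.1** *Assume $(A_1)$ and $(A_2)$. Let $x_k\in\mathbb R^n$ and $Y_k\succeq0$ be such that $G(x_k)$ and $Y_k$ have a common orthonormal eigenbasis, with corresponding eigenvalues $\lambda_i^k$ and $y_i^k$. Suppose that $\eta_k:=\nabla_xL(x_k,Y_k)\to0$. Suppose also that, for each $\sigma>0$ and $M\ge1$, the implications*

$$\lambda_i^k\le-\sigma\ \Rightarrow\ y_i^k\le M^{-1},\qquad\quad\lambda_i^k\ge\sigma\ \Rightarrow\ y_i^k\ge M\tag{4.1}$$

*hold for all $i$ once $k$ is large enough. Then $\{(x_k,Y_k)\}$ is bounded, and each of its limit points $(\bar x,\bar Y)$ satisfies $\bar x\in S$, $\bar Y\succeq0$ and $q(\bar Y)=v$.*

*Proof* Fix $\sigma$ and $M$, and let $k$ be large enough for (4.1). Take $Z\in K_M$, and let $z_i\in[M^{-1},M]$ be its diagonal entries in the common eigenbasis. By (2.2),

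$$L(x_k,Z)-L(x_k,Y_k)=\sum_{i=1}^m(z_i-y_i^k)\lambda_i^k.$$

By (4.1), the terms with $|\lambda_i^k|\ge\sigma$ are nonpositive. Each remaining term is at most $\sigma(M+y_i^k)$. Maximizing over $Z$ and applying the gradient inequality to the convex function $L(\cdot,Y_k)$, we obtain

$$\boxed{\ \ell_M(x_k)\le L(u,Y_k)+\langle\eta_k,x_k-u\rangle+\sigma\,(mM+\operatorname{tr}Y_k),\qquad\forall u\in\mathbb R^n.\ }\tag{4.2}$$

First, take $u=x^0$, $M=M_0$, and $\sigma>0$ such that $G(x^0)\preceq-2\sigma I$. Then $L(x^0,Y_k)\le f(x^0)-2\sigma\operatorname{tr}Y_k$. Hence (4.2) and Lemma 2.3 give, for large $k$,

$$(c-\|\eta_k\|)\,\|x_k\|+\sigma\operatorname{tr}Y_k\le f(x^0)+b+\sigma mM_0+\|\eta_k\|\,\|x^0\|.$$

Since $\eta_k\to0$ and $Y_k\succeq0$, both sequences are bounded.

Now let $(\bar x,\bar Y)$ be a limit point, so that $\bar Y\succeq0$. For arbitrary $\sigma$, $M$ and $u$, pass to the limit in (4.2) along the corresponding subsequence, and then let $\sigma\to0$. This gives $\ell_M(\bar x)\le L(u,\bar Y)$ for all $M$ and $u$, and so

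$$\sup_{M\ge1}\ell_M(\bar x)\le q(\bar Y)\le v.$$

By (2.3), $\bar x\in C$ and $f(\bar x)\le q(\bar Y)\le v\le f(\bar x)$. $\square$

We can now deduce the main theorem, which contains Theorems 3.2 and 4.1 of Auslender and Ramírez (2006).

**Theorem 4.1** *Assume $(A_1)$ and $(A_2)$. Let $r_k\to0^+$ and $\epsilon_k\to0$, and suppose that (3.2) and (3.3) hold. Then $\{x_k\}$ and $\{Y_k\}$ are bounded, every limit point of $\{x_k\}$ solves* (P)*, and every limit point of $\{Y_k\}$ solves* (D)*. The two problems have the same optimal value.*

*Proof* By construction, $Y_k$ shares an eigenbasis with $G(x_k)$, and $y_i^k=g_k'(\lambda_i^k)\ge0$. Formulas (3.1) and (3.3) give $\eta_k\to0$. Since $g_k'$ is nondecreasing, Lemma 2.1 gives (4.1). Thus Proposition 4.1 applies. By boundedness, any limit point of either sequence is a component of a limit point of $\{(x_k,Y_k)\}$. $\square$

## 5 The method with two parameters

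Let $\theta\in F_2$ and $\epsilon_k\to0$. The algorithm of Gonzaga and Castillo (2003), in the semidefinite form given by Auslender and Ramírez (2006), starts from $r_0=\beta_0=1$ and repeats two steps.

1. With $\alpha_k=\beta_kr_k$, compute $x_k$ and $Y_k=\beta_k\,\theta'(G(x_k)/r_k)$ satisfying (3.3).
2. Put $r_{k+1}=r_k/2$. Put $\beta_{k+1}=\beta_k$ if $x_k\in C$, and $\beta_{k+1}=2\beta_k$ otherwise.

Under $(A_1)$–$(A_3)$, Theorem 3.1(iii) shows that the first step can always be carried out. This is the only role of $(A_3)$. The next statement contains Theorems 5.1, 5.2 and 5.3 of Auslender and Ramírez (2006).

**Theorem 5.1** *Assume $(A_1)$ and $(A_2)$, and let $\{(x_k,Y_k)\}$ be an infinite sequence generated by this algorithm. Then all the conclusions of Theorem 4.1 hold. If moreover $\theta'(0)>0$, then $x_k\in C$ for all large $k$.*

*Proof* We have $r_k=2^{-k}$ and $\beta_k\le2^k$, so $\alpha_k\le1$.

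Suppose first that only finitely many iterates are infeasible. As before, $\eta_k\to0$, and the first implication in (4.1) follows from Lemma 2.1(ii). The second is vacuous for large $k$, because every $\lambda_i^k$ is then nonpositive. Hence Proposition 4.1 applies.

Suppose next that infinitely many iterates are infeasible. Then $\alpha_k/r_k=\beta_k\to+\infty$, so (3.2) holds and Theorem 4.1 applies. In particular, $\{Y_k\}$ is bounded. At each infeasible iterate some $\lambda_i^k$ is positive, whence $\operatorname{tr}Y_k\ge\beta_k\theta'(0)$. This second case is therefore impossible when $\theta'(0)>0$. $\square$

*Remark 5.1* The condition $\theta'(0)>0$ cannot be dropped from the last assertion. Take $n=m=1$, $f(x)=(x-1)^2$, $G(x)=x$, and any $\theta\in F_2$ with $\theta'(0)=0$. Then $\phi_k'(x)\le-2$ for $x\le0$, so $x_k$ is infeasible whenever $\epsilon_k<2$.
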